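# Last-Step Minimax Prediction in Every One-Dimensional Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line density estimation with a steep one-dimensional exponential family, where instances come from an interval and predictions must belong to the family. Takimoto and Warmuth bounded the regret of the Last-step Minimax Algorithm by $M\ln T+O(1)$ under a smoothness assumption. We drop the assumption and prove the bound $M\ln(T+1)+M$. We then determine the order of the regret for every family, including those with $M=\infty$, and for every lookahead $q\le T$. The main tool is a Shtarkov-type equation whose root gives the minimax regret, up to an additive constant whenever $M$ is finite. We also show that the Last-step Minimax Algorithm is always within a factor $(1+o(1))\ln\ln T$ of the minimax regret. This factor is best possible, including its leading constant.

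## 1 Introduction

A learner and an adversary play for $T$ trials. In trial $t$ the learner selects a member $p(\cdot|\theta_t)$ of an exponential family, and the adversary answers with an instance $x_t\in[A,B]$. With $L(x,\theta)=-\ln p(x|\theta)$, the learner pays the *regret*

$$\sum_{t=1}^T L(x_t,\theta_t)-\inf_\theta\sum_{t=1}^T L(x_t,\theta).$$

Let $V_T$ be the value of this game, or *minimax regret*. The *$q$-last-step Minimax Algorithm* does not know $T$. In trial $t$ it makes the move that would be optimal if the game ended after trial $t+q-1$. We write $R_{T,q}$ for its worst-case regret. The case $q=1$ is the Last-step Minimax Algorithm of Takimoto and Warmuth [15], which builds on an idea of Forster [6].

Let $F$ be the dual of the cumulant function. For $0<u<1$ and $\alpha=A+(B-A)u$, put

$$W(u)=\tfrac12F''(\alpha)(\alpha-A)(B-\alpha),\qquad M=\sup_u W(u).$$

The main theorem of [15] states that if $F''$ and $F'''$ are bounded on $[A,B]$, then

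$$R_{T,1}\le M\ln T+O(1).\tag{1}$$

The assumption fails whenever $[A,B]$ reaches an end of the support, for example for Poisson counts that may be zero. The Bernoulli family has a separate theorem in [15].

We first prove that $R_{T,1}\le M\ln(T+1)+M$ without the assumption (Theorem 1). This contains both theorems of [15]. However, $M$ may be infinite, and even when it is finite it does not determine the value of looking ahead. We therefore introduce two finer quantities. Let $M_n$ be the largest average of $W$ over a subset of $(0,1)$ of length $1/n$. Let $\Lambda_n\ge0$ be the unique root of

$$\sqrt n\int_0^1\exp\Big(-\frac{\Lambda_n}{2W(u)}\Big)\,\rho(du)=1,\qquad \rho(du)=\frac{du}{\pi\sqrt{u(1-u)}}.\tag{2}$$

We show that for every family and all $1\le q\le T$,

$$V_T=\Lambda_T+O(M_T),\qquad R_{T,q}\le\Lambda_q+\sum_{n=q+1}^T\frac{M_n}{n}+O(M_T)$$

(Theorems 2 and 3). The second bound is always tight up to a constant factor. It is tight up to an additive constant when $W$ attains its supremum in $(0,1)$. In particular, under the assumption of (1),

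$$R_{T,q}=M\ln T-\frac Mk\ln\ln(q+2)+O(1)$$

uniformly in $q\le T$, where $2k$ is the largest order of a zero of $M-W$. Finally, every family satisfies

$$R_{T,1}\le(1+o(1))\,V_T\ln\ln T,$$

and no constant smaller than $1$ works for all families (Theorem 4).

### Open Problems

Three of the four questions in [15] are addressed here in dimension one. The first asks whether $R_{T,1}$ is always $O(\ln T)$. It is not, and Section 6.3 says exactly when it is. The third asks when $R_{T,1}$ is close to $V_T$. Theorems 2 and 3 give the order of the ratio for each family. The fourth asks for the effect of $q$, which Theorem 3 describes. We leave the following questions open.

1. When $M_T$ grows polynomially, our error term has the order of the regret. What is the leading constant of $V_T$ in that case?
2. When $W$ is unbounded at both ends, our bounds on $R_{T,q}$ differ by a factor of two in the sum. What is the exact coefficient?
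3. What replaces (2) in higher dimension?

### Regret Bounds from Related Work

For the unit-variance Gaussian, the minimax strategy is known exactly and has regret $M(\ln T-\ln\ln T)+O(1)$ [14]. See [9] for other square loss games. Grünwald and Kotłowski [7] proved a logarithmic lower bound for all in-model learners on i.i.d. data. Its coefficient is half the ratio of the data variance to the model variance. For data on $\{A,B\}$ this equals $W$, so the optimality of the constant $M$ is in essence their observation.

In the MDL setting the learner may predict outside the family. There the minimax regret is given by the formulas of Shtarkov [13] and Rissanen [11]. The last-step strategy is then optimal up to a constant under suitable conditions [10], and exactly optimal in a conditional sense for three families [2]. These results do not apply to in-model predictions. Equation (2) plays the role of Rissanen's formula for our game.

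Our game can also be viewed as binary prediction with a proper loss, whose mixability constant is $1/(2M)$ [8, 5]. A recent preprint [17] characterizes the minimax regret of an arbitrary proper loss up to a logarithmic factor. For losses that arise from exponential families, Theorem 2 gives the exact order, and it has bounded additive error in the mixable case.

We borrow several standard tools: the integral representation of proper losses [12], the dual form of the minimax regret [1], the Aggregating Algorithm [16] in its supermartingale form [3], and lower bounds through mutual information [4]. The new step in Theorem 2 is to apply the last two to each level set of $W$ separately, with one prior shared by all levels.

## 2 On-line Density Estimation

Let $\nu$ be a measure on $\mathbf R$ that is not concentrated at one point. Put $Z(\theta)=\int e^{\theta x}\nu(dx)$ and $G=\ln Z$. Let $\Theta$ be the interior of $\{G<\infty\}$, assumed nonempty. The densities with respect to $\nu$ are $e^{\theta x-G(\theta)}$, and the loss is $L(x,\theta)=G(\theta)-\theta x$.

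Throughout, families are *steep*: $g=G'$ maps $\Theta$ onto the interior of the convex hull of the support. This holds for all regular families. Put $f=g^{-1}$ and $F(\mu)=\sup_\theta(\theta\mu-G(\theta))$.

We assume $F(A),F(B)<\infty$, since otherwise the regret is infinite after one trial. Then $F$ is continuous on $[A,B]$ and analytic inside. There $F'=f$, and $1/F''(\mu)$ is the variance of the member with mean $\mu$. An endpoint either lies in $g(\Theta)$ or is an end of the support. In the second case we call it *extreme*. An extreme endpoint is an atom, because for example $F(A)=-\ln\nu(\{A\})$.

An affine change of the instances preserves the regret and $W$, so we take $[A,B]=[0,1]$. Implied constants may depend on the family, the interval and fixed auxiliary parameters, but never on $T$ or $q$.

For an integrable weight $w\ge0$ on $(0,1)$, define the convex function

$$F_w(x)=-2\int_0^1\min\Big\{\frac xu,\frac{1-x}{1-u}\Big\}\,w(u)\,du.\tag{3}$$

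Its second derivative is $2w(x)/(x(1-x))$ almost everywhere. Since $\int W=\frac12(F(0)+F(1))-\int F$ is finite, $F_W$ is defined, and $F-F_W$ is affine.

Let $E_y=\{u:W(u)>y\}$, and let $\lambda(y)$ be its length. Put $c_n=\min\{y\ge0:\lambda(y)\le1/n\}$ and $d_n=\int(W-c_n)_+$. Then

$$M_n=\int_0^\infty\min\{1,n\lambda(y)\}\,dy=c_n+nd_n.\tag{4}$$

Thus $M_n$ is nondecreasing with limit $M$, and $M_n/n$ is nonincreasing. Also,

$$\sum_{n=1}^Td_n=\int_0^\infty\lambda(y)\,\#\{n\le T:n\lambda(y)\le1\}\,dy\le M_T.\tag{5}$$

For real $z\ge1$, let $W_0(z)$ and $W_1(z)$ be the infima of $W$ on $(0,\frac1{2z}]$ and $[1-\frac1{2z},1)$. Both are nondecreasing, and $W_i(n)\le M_{2n}\le2M_n$. Finally, write

$$S_{T,q}=\sum_{n=q+1}^T\frac{M_n}{n}.$$

**Lemma 1.**

(a) *If $0$ is not extreme, then $W$ is analytic at $0$ and $W(0)=0$. If $0$ is extreme, let $r(u)=\mathbf E_u[x^2]/u$, where $\mathbf E_u$ refers to the member with mean $u$. Then $r$ is nondecreasing, and as $u\to0$,*
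$$2W(u)r(u)\to1,\qquad r(u)\to\inf(\operatorname{supp}\nu\setminus\{0\}).$$
*The symmetric statements hold at $1$.*

(b) *The set $E_y$ has at most $N(y)$ components, where $\int_0^cN(y)\,dy=O(c)$ for $c\ge M_1$.*

(c) $M_T=O\big(1+T\int_0^{1/T}W+T\int_{1-1/T}^1W\big)$.

(d) *If $M=\infty$, then for every $\epsilon>0$,*
$$S_{T,q}\le(1+\epsilon)\sum_{n=q+1}^T\frac{\max\{W_0(n),W_1(n)\}}n+O(M_T).$$

*Proof.* (a) The first claim holds because $F$ is analytic on $g(\Theta)$. Suppose $0$ is extreme, so that $\theta=f(u)\to-\infty$ as $u\to0$. The number $r(u)$ is the mean of the distribution proportional to $xe^{\theta x}\nu(dx)$. It is therefore nondecreasing, and it tends to the lower end of the support of that distribution. The variance at mean $u$ is $u(r-u)$, so

$$2W=\frac{1-u}{r-u}.$$

By Cauchy–Schwarz, $u/r\le\Pr_u(x>0)$. This probability tends to zero because $0$ is an atom.

(b) If $0$ is extreme, differentiating the last display and using $r'\ge0$ gives $W'\le4W^2$ on $(0,\frac12]$. Otherwise $W'$ is bounded there. So $W'\le C(1+W^2)$ on $(0,\frac12]$, and likewise $-W'\le C(1+W^2)$ on $[\frac12,1)$.

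At most three components of $E_y$ contain $\frac12$ or have an endpoint in $\{0,1\}$. Every other component either starts at a point $u<\frac12$ with $W(u)=y$ and $W'(u)\ge0$, or ends at a point $u>\frac12$ with $W(u)=y$ and $W'(u)\le0$. Let $N(y)$ be three plus the number of such points. Change of variables with multiplicity gives

$$\int_0^cN(y)\,dy\le3c+C\int_{\{W\le c\}}(1+W^2)\le3c+C(1+cM_1).$$

(c) By (a), on $(0,\frac12]$ the function $W$ is either bounded or within constant factors of the nonincreasing function $1/r$. The other half of the interval is symmetric.

(d) We have $c_n\le\max\{W(u):\frac1{2n}\le u\le1-\frac1{2n}\}$. By (a), this maximum is at most $\max\{C_\epsilon,(1+\epsilon)W_0(n),(1+\epsilon)W_1(n)\}$ for some constant $C_\epsilon$. Since $M=\infty$, one of $W_0,W_1$ tends to infinity, so $C_\epsilon$ can be dropped for large $n$. Now use (4) and (5). ∎

## 3 The $q$-Last-step Minimax Algorithm

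### 3.1 The predictions

Let $s_t=x_1+\dots+x_t$ and $\Phi_t(s)=tF(s/t)$, with $\Phi_0(0)=0$. The regret after $t$ trials is $\sum_{i\le t}L(x_i,\theta_i)+\Phi_t(s_t)$. For a horizon $n$, define $U_t^n$ on $[0,t]$ by

$$U_n^n=\Phi_n,\qquad U_{t-1}^n(s)=\inf_\theta\sup_{x\in[0,1]}\big(L(x,\theta)+U_t^n(s+x)\big).\tag{6}$$

Then $V_n=U_0^n(0)$. In trial $t$, the algorithm plays the minimizer in (6) for $n=t+q-1$ and $s=s_{t-1}$. The next lemma extends the one-step calculation of [15].

**Lemma 2.** *Each $U_t^n$ is convex. The unique minimizer in (6) is $\theta^*=U_t^n(s+1)-U_t^n(s)$. It satisfies $0<g(\theta^*)<1$, both $x=0$ and $x=1$ attain the supremum against it, and*

$$U_{t-1}^n(s)=U_t^n(s)+G(\theta^*)=\max_{0\le p\le1}\big((1-p)U_t^n(s)+pU_t^n(s+1)-F(p)\big).\tag{7}$$

*The maximum is attained at $p=g(\theta^*)$.*

*Proof.* We show by backward induction that $U_t^n$ is convex and has unit increments in $f((0,1))$. For $t=n$ this follows from the mean value theorem.

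Assume it for $t$. By convexity, the supremum in (6) is attained on $\{0,1\}$. At $\theta^*$ both values equal $U_t^n(s)+G(\theta^*)$. For general $\theta$, average the two values with weights $1-g(\theta^*)$ and $g(\theta^*)$. The result is $G(\theta)-g(\theta^*)\theta$ plus a constant, and it is uniquely minimized at $\theta^*$. This gives the minimizer and the first equality in (7). The second equality is convex duality, and it shows that $U_{t-1}^n$ is convex.

A unit increment of $U_{t-1}^n$ has the form $\theta_0+G(\theta_1)-G(\theta_0)$, where $\theta_0\le\theta_1$ are consecutive unit increments of $U_t^n$. Since $0<g<1$ between them, it lies in $[\theta_0,\theta_1]$. ∎

For a distribution $P$ on $\{0,1\}^T$, let $p_t=P(x_t=1|x^{t-1})$ and $\bar x=s_T/T$. Iterating (7) gives

$$V_T=\max_PQ_P(W),\qquad Q_P(w)=\mathbf E\Big[TF_w(\bar x)-\sum_{t=1}^TF_w(p_t)\Big].\tag{8}$$

The affine function $F-F_W$ cancels in the expectation. Note that $Q_P$ is linear in $w$.

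### 3.2 Decomposition of the regret

Let $\delta_n=U_{n-1}^n-\Phi_{n-1}$ and $\bar\delta_n=\sup_s\delta_n(s)$. Taking $p=s/(n-1)$ in (7), or any $p$ if $n=1$, shows by convexity that $\delta_n\ge0$. The recursion (6) is monotone and commutes with adding constants. Hence, for $t<n$,

$$0\le\inf_{s\le s'\le s+n-1-t}\delta_n(s')\le U_t^n(s)-U_t^{n-1}(s)\le\bar\delta_n.\tag{9}$$

By Lemma 2, the algorithm satisfies $L(x_t,\theta_t)\le U_{t-1}^{t+q-1}(s_{t-1})-U_t^{t+q-1}(s_t)$, with equality for $x_t\in\{0,1\}$. So its regret after $T$ trials is at most

$$V_q+\sum_{t=1}^{T-1}\big(U_t^{t+q}-U_t^{t+q-1}\big)(s_t)-\big(U_T^{T+q-1}-\Phi_T\big)(s_T),\tag{10}$$

with equality on binary sequences. With (9) we obtain

$$R_{T,q}\le V_q+\sum_{n=q+1}^{T+q-1}\bar\delta_n\le\sum_{n=1}^{T+q-1}\bar\delta_n.\tag{11}$$

## 4 Comparison with a Bernoulli

The Bernoulli family has $W\equiv\frac12$. Write $\beta_t$ for its function $\delta_t$. We compare every family with this one, which avoids the Taylor expansion used in [15].

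**Lemma 3.** *Let $0\le s\le t-1$ and $I=(\frac st,\frac{s+1}t)$. For every $c\ge0$,*

$$2\beta_t(s)\inf_IW\le\delta_t(s)\le2c\,\beta_t(s)+2\int_I(W-c)_+.$$

*Proof.* By the mean value theorem, the maximizer in (7) for $n=t$ lies in $I$. Thus $\delta_t(s)=\max_{p\in I}J_p(F)$, where

$$J_p(F)=(1-p)tF\big(\tfrac st\big)+ptF\big(\tfrac{s+1}t\big)-F(p)-(t-1)F\big(\tfrac s{t-1}\big).$$

The last term is omitted for $t=1$. The functional $J_p$ vanishes on affine functions, and it evaluates $F$ only in the closure of $I$. So (3) gives

$$J_p(F)=\int_I\frac{K_p(u)}{u(1-u)}\,2W(u)\,du,$$

where

$$K_p(u)=J_p\big((\cdot-u)_+\big)=p(s+1-tu)-(p-u)_+-(s-(t-1)u)_+.$$

This kernel is concave in $u$ and vanishes at both ends of $I$, so it is nonnegative. As a function of $p$ it is largest at $p=u$. With $z=s-(t-1)u$, we get

$$K_p(u)\le u(1-u)+uz-z_+\le u(1-u).$$

The kernel does not depend on the family. Both claims now follow from $\inf_IW\le W\le c+(W-c)_+$ on $I$. ∎

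**Lemma 4.** *Let $\psi(z)=(z+1)^{z+1}/z^z$, with $\psi(0)=1$. Then $2\beta_t(s)\le\ln\psi(t)-\ln\psi(t-1)$, and this is at most $1/(t-1)$ for $t\ge2$. If $\min\{s,t-1-s\}\ge k\ge1$, then $2\beta_t(s)\ge(1-\frac1{2k})/t$.*

*Proof.* The first bound is the Bernoulli estimate of [15], which we reprove for completeness. From (7),

$$e^{\beta_t(s)}=\frac{\psi(s)+\psi(t-1-s)}{\psi(t-1)}.$$

We have $\psi'/\psi=\ln(1+1/z)\le1/\sqrt{z(z+1)}$. Hence $\psi''/\psi=\ln^2(1+1/z)-\frac1{z(z+1)}\le0$. By concavity, the numerator is at most $2\psi(\frac{t-1}2)=\sqrt{\psi(t)\psi(t-1)}$. Together with $\psi'/\psi\le1/z$, this proves the upper bounds.

Next, $\ln\psi(z)=1+\int_z^{z+1}\ln y\,dy$. Concavity of the logarithm gives

$$z+\tfrac12-\tfrac1{8z}\le\sqrt{z(z+1)}\le\psi(z)/e\le z+\tfrac12.$$

So $e^{\beta_t(s)}\ge(t-\frac1{4k})/(t-\frac12)$. The lower bound follows from $\ln y\ge1-1/y$. ∎

**Theorem 1.** *For every family and all $T,q\ge1$,*

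$$R_{T,q}\le M\ln(T+q)+M.$$

*Proof.* We may assume $M<\infty$. Apply Lemma 3 with $c=M$ and then Lemma 4. The last sum in (11) is at most $M\ln\psi(T+q-1)$, and $\psi(z)\le e(z+1)$. ∎

Other choices of $c$ give estimates that remain useful when $M=\infty$. Taking $c=0$ gives $\bar\delta_n\le2M_n/n$. Since $M_n/n$ is nonincreasing, (9) yields

$$0\le U_t^{t+q-1}-\Phi_t\le\sum_{n=t+1}^{t+q-1}\bar\delta_n\le\frac{2qM_t}t.\tag{12}$$

Taking $c=c_n$ for $n\ge2$ gives

$$\bar\delta_n\le\frac{c_n}{n-1}+2d_n=\frac{M_n}n+d_n+\frac{c_n}{n(n-1)}.$$

By (5), (11) and (12), for $q\le T$,

$$R_{T,q}\le V_q+S_{T,q}+4M_T.\tag{13}$$

## 5 The Minimax Regret

For an open set $E\subseteq(0,1)$, write $F_E$ and $Q_P(E)$ for $F_w$ and $Q_P(w)$ with $w=\frac12\mathbf 1_E$. On each component of $E$, the function $F_E$ equals the negative binary entropy up to an affine term. We prove matching bounds for one such set, and then integrate them using

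$$\min\{W,c\}=2\int_0^c\tfrac12\mathbf 1_{E_y}\,dy.\tag{14}$$

**Lemma 5.** *Let $v_1,\dots,v_m\in(0,1)$ have positive weights $\phi_1,\dots,\phi_m$ with sum at most $4$. Suppose that an index $j^*=j^*(\bar x)$ always satisfies $T(\bar x-v_{j^*})^2\le C_0v_{j^*}(1-v_{j^*})$. If $E$ has at most $N$ components, then for every $P$,*

$$Q_P(E)\le\mathbf E\big[\mathbf 1_E(v_{j^*})\ln(1/\phi_{j^*})\big]+\ln(N+5)+C_0.$$

*Proof.* Define $\ell(0,v)=\int_0^v\frac{\mathbf 1_E(u)}{1-u}du$ and $\ell(1,v)=\int_v^1\frac{\mathbf 1_E(u)}udu$. By (3),

$$(1-x)\ell(0,v)+x\ell(1,v)=-F_E(x)+\int_x^v\frac{(u-x)\mathbf 1_E(u)}{u(1-u)}\,du.\tag{15}$$

The integral is at most the binary relative entropy of $x$ with respect to $v$, and hence at most $(x-v)^2/(v(1-v))$.

Fix $p\in(0,1)$, and put

$$P_0(v)=(1-p)e^{\ell(0,p)-\ell(0,v)},\qquad P_1(v)=pe^{\ell(1,p)-\ell(1,v)}.$$

For $v\ge p$ we have $P_0\ge1-v$ and $P_1\le v$. For $v\le p$ both inequalities are reversed. Almost everywhere,

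$$(P_0+P_1)'=\mathbf 1_E(v)\Big(\frac{P_1}v-\frac{P_0}{1-v}\Big).$$

So $P_0+P_1$ is largest at $v=p$, where it equals $1$. If $p\in\{0,1\}$, the only possible outcome has $\ell(p,p)=0\le\ell(p,v)$. Conditioning trial by trial, we conclude that

$$X(v)=\exp\sum_{t=1}^T\big(\ell(x_t,p_t)-\ell(x_t,v)\big)$$

has expectation at most $1$ for each fixed $v\in(0,1)$.

The function $X$ is constant on each of the at most $N+1$ components of $(0,1)\setminus E$. Therefore $\phi_{j^*}^{\mathbf 1_E(v_{j^*})}X(v_{j^*})$ is at most $\sum_j\phi_jX(v_j)$ plus one value of $X$ for each such component. Its expectation is at most $N+5$. Jensen's inequality gives

$$\mathbf E\ln X(v_{j^*})\le\mathbf E\big[\mathbf 1_E(v_{j^*})\ln(1/\phi_{j^*})\big]+\ln(N+5).$$

By (15), the left side is at least $Q_P(E)-C_0$. ∎

For the lower bound, draw $u$ from a bounded density $\xi$ with respect to $\rho$. Given $u$, let the instances be independent Bernoulli variables with mean $u$. Then $p_t=\mathbf E[u|x^{t-1}]$. Define

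$$\sigma(w)=\sum_{t=1}^T\mathbf E\big[F_w(u)-F_w(p_t)\big],\qquad\sigma(E)=\sigma(\tfrac12\mathbf 1_E).$$

Jensen's inequality gives $Q_P(w)\ge\sigma(w)\ge0$. By (8) and linearity,

$$V_T\ge\sigma(w)\quad\text{whenever }0\le w\le W.\tag{16}$$

**Lemma 6.** *If $E$ has at most $N$ components, then*

$$\sigma(E)\ge\mathbf E\Big[\mathbf 1_E(u)\ln\frac{\sqrt T}{\xi(u)}\Big]-\ln(N+1)-\frac32.$$

*Proof.* Write $u=\sin^2(\pi a/2)$ and $\bar x=\sin^2(\pi\hat a/2)$ with $a,\hat a\in[0,1]$. This substitution turns $\rho$ into Lebesgue measure, so $a$ has density $\xi(u)$. We have

$$|\bar x-u|=\Big|\sin\frac{\pi(\hat a-a)}2\Big|\sin\frac{\pi(\hat a+a)}2\ge|\hat a-a|\sqrt{u(1-u)},$$

because the second sine is at least $\min\{\sqrt u,\sqrt{1-u}\}$. Hence $\mathbf E[(\hat a-a)^2|a]\le1/T$.

Let $Y$ be the index of the component of $E$ that contains $u$, with $Y=0$ if $u\notin E$. Put $p_t'=\mathbf E[u|x^{t-1},Y]$. By Jensen's inequality, replacing $p_t$ by $p_t'$ does not increase $\sigma(E)$, and afterwards the event $Y=0$ contributes a nonnegative amount.

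Given $Y=i\ge1$, both $u$ and $p_t'$ lie in component $i$, so we may replace $F_E$ by the negative binary entropy. By the chain rule, $\sum_t\mathbf E[F_E(u)-F_E(p_t')|Y=i]$ is then the mutual information between $a$ and $x^T$ given $Y=i$. In terms of differential entropy, it equals

$$h(a|Y=i)-h(a|x^T,Y=i)\ge\mathbf E\Big[\ln\frac{\Pr(Y=i)}{\xi(u)}\,\Big|\,Y=i\Big]-\frac12\ln\frac{2\pi e}T.$$

Here we used that the Gaussian maximizes entropy for a given second moment. Multiply by $\Pr(Y=i)$ and sum over $i\ge1$. The claim follows because $Y$ has entropy at most $\ln(N+1)$ and $\frac12\ln(2\pi e)<\frac32$. ∎

In particular, let $E$ be an open interval $I$ and let $\xi=\mathbf 1_I/\rho(I)$. Then (16) gives

$$V_T\ge\big(\inf_IW\big)\big(\ln(T\rho(I)^2)-5\big).\tag{17}$$

**Theorem 2.** *For every family,*

$$V_T=\Lambda_T+O(M_T).$$

*Moreover, $M_T=O(V_T)$ and $V_T/\ln T\to M\in(0,\infty]$.*

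*Proof.* Put $c=8M_T$ and $\phi(u)=\exp(-\Lambda_T/(2W(u)))$, so that $\int\phi\,d\rho=1/\sqrt T$. By Lemma 1(b), $\int_0^c\ln(N(y)+5)\,dy=O(M_T)$.

*Upper bound.* Let $u(a)=\sin^2(\pi a/2)$. Divide the range $[0,1]$ of $a$ into $m=\lceil\sqrt T\rceil$ equal cells. Choose $a_j$ to minimize $\phi(u(a))$ on the closed middle half of cell $j$. Set $v_j=u(a_j)$ and $\phi_j=\phi(v_j)$. Then $\sum_j\phi_j\le2m\int\phi\,d\rho\le4$.

We have $\sin\pi a_j\ge1/(2m)$ and $u'(a)=\frac\pi2\sin\pi a$. So for $a$ in cell $j$,

$$|u(a)-v_j|\le\frac\pi{2m}\Big(\sin\pi a_j+\frac\pi m\Big)\le\frac{\pi(1+2\pi)}m\sqrt{v_j(1-v_j)}.$$

Thus Lemma 5 applies with $C_0=\pi^2(1+2\pi)^2$, where $j^*$ is the cell corresponding to $\bar x$. The points, the weights and $j^*$ are the same for all levels $y$. Integrating by (14),

$$Q_P(\min\{W,c\})\le2\,\mathbf E\Big[\min\{W(v_{j^*}),c\}\frac{\Lambda_T}{2W(v_{j^*})}\Big]+O(M_T)\le\Lambda_T+O(M_T).$$

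By (3), $-2\int w\le F_w\le0$. Since $c\ge c_T$, this gives $Q_P((W-c)_+)\le2Td_T\le2M_T$. The upper bound now follows from (8).

*Lower bound.* By (4), $M_T\ge c\min\{1,T\lambda(c)\}$, so $\lambda(c)\le1/(8T)$. Among sets of a given length, $\rho$ is largest on two equal intervals at the ends. Since $\rho((0,v))\le\sqrt v$, we get

$$\rho(E_c)\le\sqrt{2\lambda(c)}\le\frac1{2\sqrt T}.$$

Let $\xi$ be proportional to $\phi\mathbf 1_{\{W\le c\}}$. As $\phi\le1$, the normalizing constant is at least $1/(2\sqrt T)$, so $\xi\le2\sqrt T\phi$. Under this prior, $W(u)\le c$ almost surely. By (14), (16) and Lemma 6,

$$V_T\ge2\int_0^c\mathbf E\Big[\mathbf 1_{E_y}(u)\frac{\Lambda_T}{2W(u)}\Big]dy-O(M_T)=\Lambda_T-O(M_T).$$

*Remaining claims.* For $T\ge2$, let $P$ be i.i.d. with mean $v=1/T$. Then

$$Q_P(W)=T\,\mathbf E\big[F(\bar x)-F(v)-f(v)(\bar x-v)\big].$$

The integrand is nonnegative. Keeping only the event $\bar x=0$ gives

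$$V_T\ge T(1-v)^T\int_0^v\frac{2W(u)}{1-u}\,du\ge\frac T2\int_0^{1/T}W.$$

The same holds at the other end, and $V_T\ge V_1>0$ by (9) and strict convexity. Lemma 1(c) now gives $M_T=O(V_T)$. Finally, (17) for fixed intervals gives $\liminf V_T/\ln T\ge M$, and Theorem 1 gives $\limsup V_T/\ln T\le M$. ∎

## 6 Density Estimation with an Arbitrary Exponential Family

We can now bound the regret from both sides, for every family and every lookahead.

**Theorem 3.** *For every family and all $1\le q\le T$,*

$$\Lambda_q+\gamma S_{T,q}-O(M_T)\le R_{T,q}\le\Lambda_q+S_{T,q}+O(M_T).$$

*Here $\gamma$ may be any fixed number in $(0,\frac12)$. If $W$ is bounded near at least one endpoint, it may be any fixed number in $(0,1)$. If $W$ attains its supremum in $(0,1)$, we may take $\gamma=1$. In all cases,*

$$R_{T,q}=\Theta(M_T+\Lambda_q+S_{T,q}).$$

*Proof.* The upper bound follows from (13) and Theorem 2. The last claim follows from the two bounds, since $M_T=O(V_T)$ and $V_T\le R_{T,q}$. By Theorem 2, it remains to prove the lower bound with $V_q$ in place of $\Lambda_q$.

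*Case $M<\infty$.* Fix $v\in(0,1)$ and use the binary sequence with $s_t=\lfloor tv\rfloor$. Let $n=t+q$ and $s_t\le s'\le s_t+q-1$. The interval $[\frac{s'}n,\frac{s'+1}n]$ lies within distance $2q/n$ of $v$.

Put $K=4/\min\{v,1-v\}$. If $n\ge Kq$, the interval is contained in $[\frac v2,\frac{1+v}2]$, where $W$ is Lipschitz. Lemmas 3 and 4 then give

$$\delta_n(s')\ge\frac{W(v)}n-O\Big(\frac q{n^2}\Big).$$

By (9), this bounds the corresponding term of the sum in (10). The terms with $n<Kq$ are nonnegative, and $\sum_{q<n<Kq}1/n\le\ln K$. The subtracted term in (10) is at most $2M$ by (12). Therefore

$$R_{T,q}\ge V_q+W(v)\sum_{n=q+1}^T\frac1n-O(1).$$

It suffices to choose $v$ with $W(v)\ge\gamma M$.

*Case $M=\infty$.* Fix an integer $k\ge1$ and use the sequence of $k$ ones followed by zeros. Let $t_0=\min\{T,q+2k\}$. By (9), (10) and (12), the regret after $t_0$ trials is at least $V_q-2M_T$.

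In a trial $t>t_0$, the regret grows by $G(\theta_t)+\Phi_t(k)-\Phi_{t-1}(k)$. If $\theta_t$ were replaced by $\theta^\circ=\Phi_t(k+1)-\Phi_t(k)$, this would equal $\delta_t(k)$. We have $0<g(\theta^\circ)\le(k+1)/t$. Lemma 2 and (12) give $|\theta_t-\theta^\circ|\le2qM_T/t$. Put $b=2(k+1)$. By convexity of $G$ and Lemmas 3 and 4, the growth is at least

$$\delta_t(k)-\frac{bqM_T}{t^2}\ge\Big(1-\frac1{2k}\Big)\frac{W_0(t/b)}t-\frac{bqM_T}{t^2}.$$

The subtracted terms sum to at most $bM_T$.

For $q<n\le T/b-1$, the block $bn\le t<b(n+1)$ lies in $(t_0,T]$. It contributes at least $W_0(n)/(n+1)$ to $\sum_tW_0(t/b)/t$. Since $W_0(n)\le2M_T$ for $n\le T$, replacing $n+1$ by $n$ and restoring the remaining $n\le T$ costs $O(M_T)$. Hence

$$R_{T,q}\ge V_q+\Big(1-\frac1{2k}\Big)\sum_{n=q+1}^T\frac{W_0(n)}n-O(M_T).$$

By symmetry the same holds with $W_1$.

Now take $k$ large and apply Lemma 1(d) with $\epsilon$ small. The inequality $\max\{W_0,W_1\}\le W_0+W_1$ gives every $\gamma<\frac12$. If $W$ is bounded near one endpoint, say $1$, then $W_0(n)\ge W_1(n)$ for large $n$, and we get every $\gamma<1$. ∎

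The next theorem gives the largest possible cost of looking only one step ahead.

**Theorem 4.** *For every family,*

$$\limsup_{T\to\infty}\frac{R_{T,1}}{V_T\ln\ln T}\le1.$$

*For every $\epsilon>0$ there is a family supported in $[0,1]$ for which this limit superior exceeds $1-\epsilon$.*

*Proof.* If $M<\infty$, then $R_{T,1}/V_T\to1$ by Theorems 1 and 2. Suppose $M=\infty$. Since $\rho((0,\frac1{2n}))^2\ge\frac1{5n}$, inequality (17) gives

$$\max\{W_0(n),W_1(n)\}\le\frac{V_T}{\ln(T/n)-7}\qquad(n\le e^{-8}T).$$

For large $T$, comparison with an integral shows

$$\sum_{2\le n\le e^{-8}T}\frac1{n(\ln(T/n)-7)}\le\ln\ln T.$$

The terms with $n>e^{-8}T$ in Lemma 1(d) contribute $O(M_T)$. So (13) yields $R_{T,1}\le(1+\epsilon)V_T\ln\ln T+O(M_T)$ for every $\epsilon>0$. As $M_T=O(V_T)$, the first claim follows.

*A family with prescribed $W$.* Fix $\kappa>1$ and let $h_i=\kappa^{-i}$ for $i\ge0$. Take any sequence $0=z_0<z_1<\cdots$ whose gaps $\Delta_i=z_i-z_{i-1}$ tend to infinity. Set

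$$\tau_0=0,\qquad\tau_i=\tau_{i-1}+\Delta_i/h_{i-1},\qquad b_i=z_i-h_i\tau_i.$$

Then $b_i-b_{i-1}=(h_{i-1}-h_i)\tau_i\ge(1-1/\kappa)\Delta_i$. Let $\nu$ have mass $1$ at $0$ and mass $e^{-b_i}/h_i$ at each $h_i$. This measure is finite. The point $1$ is isolated in its support, so $W$ is bounded near $1$.

We have $Z'(-\tau)=\sum_j\zeta_j$ and $Z''(-\tau)=\sum_jh_j\zeta_j$, where $\zeta_j=e^{-b_j-h_j\tau}$. Consecutive terms satisfy

$$\zeta_j/\zeta_{j-1}=\exp\big((h_{j-1}-h_j)(\tau-\tau_j)\big).$$

At $\tau=\tau_i$ we have $\zeta_{i-1}=\zeta_i=e^{-z_i}$. For $j>i$, the ratio $\zeta_j/\zeta_{j-1}$ is at most $e^{-(1-1/\kappa)\Delta_j}$. For $j<i$, its reciprocal is at most $e^{-(1-1/\kappa)\Delta_i}$. Thus, as $i\to\infty$, the terms $i-1$ and $i$ make up a fraction $1-o(1)$ of both sums. Also $Z(-\tau_i)\to1$. The means $v_i=g(-\tau_i)$ therefore satisfy

$$v_i=(2+o(1))e^{-z_i},\qquad r(v_i)=(1+o(1))\frac{h_{i-1}+h_i}2.$$

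By Lemma 1(a), for all large $i$,

$$2W\ge\kappa^{i-1}\text{ on }(0,v_i],\qquad2W\le\kappa^{i+1}\text{ on }[v_{i+1},1).\tag{18}$$

*Choice of the sequence.* We define the $z_i$ in stages. Given $z_0,\dots,z_i$, choose an integer $T$ with $\ln T\ge(i+2)(z_i+2)$. Put $D_j=\kappa^{-j}(\ln T-z_i)$, and let $m$ be the largest index with $D_m\ge\ln\ln T$. Define

$$z_{i+j}=\ln T-D_j\quad(1\le j\le m),\qquad z_{i+m+1}=2\ln T.$$

The next stage starts from index $i+m+1$. All new gaps are at least $(1-1/\kappa)\ln\ln T$, so the gaps tend to infinity.

All limits below are along the stages. We have $D_0\sim\ln T$ and $m\sim\ln\ln T/\ln\kappa$. Put $\Gamma=\kappa^iD_0=\kappa^{i+j}D_j$. By (18),

$$M_T\le\kappa^{i+m+1}+T\sum_{l>i+m}v_l\kappa^{l+1}=O(\kappa^{i+m})=o(\Gamma),$$

since $v_{i+m+1}=O(T^{-2})$ and $v_{l+1}/v_l\to0$.

*The minimax regret.* Evaluate the left side of (2) for $n=T$, with $\kappa^2\Gamma/2$ in place of $\Lambda_T$. By (18):

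- The interval $[v_i,1)$ contributes at most $\sqrt Te^{-\kappa D_0/2}=o(1)$.
- For $0\le j\le m$, the interval $[v_{i+j+1},v_{i+j}]$ contributes at most $\sqrt{Tv_{i+j}}\,e^{-\kappa D_j/2}=O(e^{-(\kappa-1)D_j/2})$. These terms sum to $o(1)$ because $D_j\ge\kappa^{m-j}\ln\ln T$.
- The interval $(0,v_{i+m+1})$ contributes $O(T^{-1/2})$.

The total is eventually less than $1$, so $\Lambda_T\le\kappa^2\Gamma/2$. Theorem 2 gives $V_T\le(\kappa^2+o(1))\Gamma/2$.

*The last-step regret.* Let $0\le j<m$. For $1/v_{i+j}\le n<1/v_{i+j+1}$, (18) gives $M_n\ge\kappa^{i+j-1}/2$. In all late stages these $n$ lie in $[2,T]$, and their reciprocals sum to $(1-1/\kappa)D_j+o(1)$, uniformly in $j$. Hence

$$S_{T,1}\ge(1-o(1))\,m\,\frac{(1-1/\kappa)\Gamma}{2\kappa}.$$

Theorem 3 applies with every $\gamma<1$, so

$$\limsup_{T\to\infty}\frac{R_{T,1}}{V_T\ln\ln T}\ge\frac{1-1/\kappa}{\kappa^3\ln\kappa}.$$

The right side tends to $1$ as $\kappa\to1$. ∎

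### 6.1 Density estimation with no extreme endpoint

Suppose $F''$ is bounded, as in (1). By Lemma 1(a), neither endpoint is extreme, so $W$ is analytic on $[0,1]$ and vanishes at both ends. Thus $M-W$ has finitely many zeros, all interior and of even order. Let $2k$ be the largest order. Laplace's method gives

$$\int e^{-\Lambda/(2W)}d\rho=e^{-\Lambda/(2M)}\,\Theta\big((1+\Lambda)^{-1/(2k)}\big).$$

So $\Lambda_n=M\ln n-\frac Mk\ln\ln(n+2)+O(1)$. Also $M-M_n=O(1/n)$, which gives $S_{T,q}=M\ln(T/q)+O(1)$. Theorems 2 and 3 yield, uniformly in $q\le T$,

$$V_T=M\ln T-\frac Mk\ln\ln(T+2)+O(1),\qquad R_{T,q}=M\ln T-\frac Mk\ln\ln(q+2)+O(1).$$

Hence a lookahead $q=q(T)\le T$ comes within a constant of the minimax regret if and only if $q\ge T^{\Omega(1)}$. The Gaussian and Gamma examples of [15] both have $k=1$.

### 6.2 Density estimation with an isolated atom

For the Poisson family on $[0,B]$, $F''$ is unbounded, but $W(u)=B(1-u)/2$. The integral in (2) is $e^{-\Lambda/B}\,\Theta((1+\Lambda)^{-1/2})$. Therefore

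$$R_{T,1}\le\frac B2\big(\ln(T+1)+1\big),\qquad V_T=\frac B2(\ln T-\ln\ln T)+O(1).$$

The second term of $V_T$ can be much larger than $\ln\ln T$. Let $\nu$ be a unit atom at $0$ plus Lebesgue measure on $[1,\infty)$, with instances in $[0,1]$. At $\theta=-\tau$, as $\tau\to\infty$, we have $u\sim e^{-\tau}/\tau$ and $r=1+\frac{\tau+2}{\tau^2+\tau}$. Since $\frac1{2W}=1+\frac{r-1}{1-u}$, we get $M=\frac12$ and

$$\frac1{2W(u)}=1+\frac{1+o(1)}{\ln(1/u)}\qquad(u\to0).$$

Substitute $u=e^{-y}$ in (2). The minimum of $\Lambda/y+y/2$ is $\sqrt{2\Lambda}$, so the integral is $\exp(-\Lambda-(1+o(1))\sqrt{2\Lambda})$. Thus

$$V_T=\tfrac12\ln T-(1+o(1))\sqrt{\ln T}.$$

### 6.3 Density estimation with a non-isolated atom

By Lemma 1(a), $M$ is finite exactly when every extreme endpoint is an isolated point of the support. By Theorems 1 and 2, this condition is equivalent to $R_{T,1}=O(\ln T)$. When it fails, no learner has logarithmic regret.

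For example, take $a>0$ and $G(\theta)=(-\theta)^{-a}$ for $\theta<0$. This is the Tweedie family of Poisson sums of Gamma variables with shape $a$. Its variance function is proportional to $\mu^{(a+2)/(a+1)}$. On $[0,B]$, the function $W$ is proportional to $(1-u)u^{-1/(a+1)}$, so $M_n=\Theta(n^{1/(a+1)})$. Theorem 2 gives $M_T=O(V_T)$. In the other direction, (11) and $\bar\delta_n\le2M_n/n$ give $R_{T,q}=O(M_T)$ for $q\le T$. Hence

$$V_T=\Theta\big(T^{1/(a+1)}\big),\qquad R_{T,q}=\Theta\big(T^{1/(a+1)}\big).$$

Every exponent in $(0,1)$ therefore occurs for a one-dimensional family with bounded instances.
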